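# Off-diagonal ranks of robust preconditioners for trace constraints on planar networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Poisson equation in a polygon coupled to a Poisson equation on a network $\Gamma$ by a trace constraint with parameter $\epsilon$. The mesh is quasi-uniform, and $\Gamma$ is any union of mesh edges whose components reach the boundary. We consider positive definite preconditioners with the ordinary Poisson solver as a separate bulk block, and ask how strongly the multiplier block must couple a set of nodes to its complement. If the condition number is at most $K$ and $\epsilon^2\ge K^4|\Gamma|$, the rank of this coupling is at least a constant times $K^{-2}$ times the capacity of the set, up to an additive term that is bounded for sets away from the boundary. Conversely, for each $\epsilon>0$ one robust preconditioner has rank at most a constant times the capacity, for all sets at once. The constants do not depend on the network. For a straight interface and every $\epsilon>0$, the best condition number with hierarchical rank $r\ge4$, over all cluster trees, has order $1+r^{-1}\log(1+\min(\epsilon^2,1)/h)$.

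**Key words.** preconditioning, saddle-point problem, rank-structured matrices, capacity, lower bounds

**AMS subject classifications.** 65F08, 65N30, 31A15

## 1. Introduction

Let $\Gamma$ be a curve, or a network of curves, in a domain $\Omega\subset\mathbb R^2$. We consider the problem

$$
\begin{aligned}
-\Delta u+\epsilon\delta_\Gamma p&=f&&\text{in }\Omega,\\
-\Delta v-p&=g&&\text{on }\Gamma,\\
\epsilon u-v&=0&&\text{on }\Gamma,
\end{aligned}\tag{1.1}
$$

a model for the coupling of tissue to blood vessels. Kuchta, Nordaas, Verschaeve, Mortensen and Mardal [12] gave two block diagonal preconditioners for (1.1) that are robust in the mesh size $h$ and in $\epsilon>0$. The $Q$-cap preconditioner keeps the ordinary Poisson solver on $\Omega$ and has a dense, fractional block for the multiplier $p$. The $W$-cap preconditioner needs only local operators on $\Gamma$, but adds the stiffness of $\Gamma$ to the bulk block.

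The bulk solver is the part that one would most like to leave alone. We therefore ask how close to local the multiplier block can be made if the Poisson solver is kept. Bifurcations already obstruct the tridiagonal eigensolver suggested in [12, §5], so we allow arbitrary branching, loops and near contacts.

We measure nonlocality by the rank of the submatrix that couples a set $E$ of network nodes to the remaining nodes. It turns out to be governed by the capacity $\operatorname{cap}(E)$, the least energy of a bulk function equal to one on $E$ and to zero at the other network nodes and on $\partial\Omega$. For the discretization and the class of preconditioners defined in §2 we prove two statements.

* If the condition number is at most $K$ and $\epsilon^2\ge K^4|\Gamma|$, then the rank is at least $cK^{-2}\operatorname{cap}(E)-\operatorname{cap}_0(E)-1$ for every $E$. The term $\operatorname{cap}_0(E)$ is bounded when $E$ stays away from $\partial\Omega$.
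* For every $\epsilon>0$ there is a preconditioner with bounded condition number whose rank is at most $C\operatorname{cap}(E)$ for every $E$.

The first statement applies to any family that is robust for all $\epsilon>0$, as the preconditioners of [12] are. Theorem 3.3 gives a local version for every $\epsilon$. As a consequence, if a vascular tree passes within distance $d$ of every point of a fixed disc, such a family needs hierarchical rank at least of order $1/d+\log(1/h)$, however the nodes are clustered. The $W$-cap block of the same tree has hierarchical rank one.

Earlier work mainly gives upper bounds. The fractional block can be realized by multigrid [2]. Off-diagonal ranks of elliptic solution operators are bounded for well separated clusters in [3], and for Schur complements on grid lines in [7]. Condenser capacity is known to govern the asymptotic decay of widths and of Zolotarev numbers for two separated sets [4, 18]. Lower bounds are known for the Cauchy kernel on separated real sets [13], for high frequency Green's functions [8], and for the condition numbers of particular substructuring methods [6]. Here the two sets may interlace arbitrarily, and only spectral equivalence is required. We know of no earlier two-sided estimate in this setting.

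The lower bound uses the decomposition into annuli of Korevaar [11] and Grigor'yan, Netrusov and Yau [9]. The construction coarsens the mesh away from the interface, as boundary concentrated finite elements do [10]. Its ranks are estimated with Ancona's Hardy inequality [1].

Section 2 fixes the setting. The lower bound is proved in §3 and the matching preconditioner is constructed in §4. Section 5 treats hierarchical formats, including the sharp law for a straight interface. The results of [1, 9] are stated in Appendix A.

## 2. Preliminaries

Let $\Omega$ be a simply connected polygon with a shape regular, quasi-uniform triangulation of maximal diameter $h$. Constants in $\lesssim$, $\gtrsim$ and $\simeq$ depend only on the shape regularity and quasi-uniformity. We write $D$ for the maximal degree of a node, $\mathbb D(x,t)$ for an open disc, and $\mathsf X[f]=f^\top\mathsf Xf$.

The network $\Gamma$ is a union of mesh edges, of total length $|\Gamma|$, each component of which meets $\partial\Omega$. Let $\mathcal N\neq\emptyset$ be the set of its nodes inside $\Omega$. We assume that some interior mesh node does not belong to $\Gamma$. All three unknowns are continuous, piecewise linear and zero on $\partial\Omega$. Natural conditions hold at junctions and interior tips of $\Gamma$.

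Let $U_h$ be the bulk space and $\mathsf A_U$ its stiffness matrix. Let $\mathsf A$ and $\mathsf M$ be the stiffness and mass matrices on $\Gamma$, and $\mathsf T:U_h\to\mathbb R^{\mathcal N}$ the restriction. We represent the multiplier by its moments $\mathsf Mp$. The system matrix is then

$$
\mathbb A=\begin{bmatrix}\mathsf A_U&&\epsilon\mathsf T^\top\\&\mathsf A&-\mathsf I\\ \epsilon\mathsf T&-\mathsf I&\end{bmatrix}.
$$

A preconditioner is *admissible* if it has the form

$$
\mathbb B=\operatorname{diag}(\mathsf A_U^{-1},\mathbb B_\Gamma),
$$

where $\mathbb B_\Gamma$ is any symmetric positive definite matrix acting on the two interface unknowns. Its *multiplier block* $\mathsf N$ is the last diagonal block of $\mathbb B_\Gamma$. Its condition number is the ratio of the extreme moduli of the eigenvalues of $\mathbb B\mathbb A$. Replacing $\mathsf A_U^{-1}$ by a spectrally equivalent multigrid cycle changes this ratio by a bounded factor.

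For $E\subset\mathcal N$, let $\operatorname{rank}_E\mathsf N$ be the rank of the submatrix with rows in $\mathcal N\setminus E$ and columns in $E$. An edge of $\Gamma$ joining these two sets is a *cut edge*.

**Example 2.1.** In these variables the $Q$-cap block is $\mathsf N=\mathsf M\mathsf N_Q\mathsf M$, with $\mathsf N_Q$ as in [12]. The $W$-cap preconditioner, which is not admissible, has $\mathsf N=\mathsf A$. Passing from $\mathsf N$ to the nodal form $\mathsf M^{-1}\mathsf N\mathsf M^{-1}$ changes $\operatorname{rank}_E$ by at most twice the number of cut edges. With a lumped mass matrix the rank does not change.

Let $\Sigma=(\mathsf T\mathsf A_U^{-1}\mathsf T^\top)^{-1}$ and $\Sigma_\epsilon=(\Sigma^{-1}+\epsilon^{-2}\mathsf A^{-1})^{-1}$. Equivalently,

$$
\Sigma[f]=\min_{\mathsf Tu=f}|u|_{1,\Omega}^2,\qquad
\Sigma_\epsilon[f]=\min_v\big(\Sigma[f-v]+\epsilon^2\mathsf A[v]\big).\tag{2.1}
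$$

For a union $\omega$ of closed triangles define

$$
\begin{aligned}
\operatorname{cap}(E;\omega)&=\min\{|\chi|^2_{1,\omega}:\ \chi\in U_h,\ \mathsf T\chi=1_E\},\\
\operatorname{cap}_0(E)&=\min\{|\varphi|^2_{1,\Omega}:\ \varphi\in U_h,\ \varphi=1\text{ on }E\},
\end{aligned}
$$

and put $\operatorname{cap}(E)=\operatorname{cap}(E;\Omega)=\Sigma[1_E]$. The quantity $\operatorname{cap}_0$ ignores the rest of the network. In particular, $\operatorname{cap}_0(E)\lesssim|\Omega|/\operatorname{dist}(E,\partial\Omega)^2$. We shall often use the elementwise equivalence

$$
|u|^2_{1,\omega}\simeq\mathcal E_\omega(u):=\sum_{\text{edges }xy\subset\omega}(u(x)-u(y))^2.\tag{2.2}
$$

**Lemma 2.1.**

(i) *If an admissible preconditioner has condition number at most $K$, then a positive multiple $\mathsf P$ of its multiplier block satisfies $\Sigma_\epsilon\le\mathsf P\le K^2\Sigma$.*

(ii) *If $\Sigma_\epsilon\le\mathsf P\le\kappa\Sigma_\epsilon$, then $\operatorname{diag}(\mathsf A_U^{-1},\mathsf A^{-1},\epsilon^{-2}\mathsf P)$ has condition number at most $3\sqrt\kappa$.*

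*Proof.* Let $\mu_1\le\mu_2$ be the extreme moduli of the eigenvalues. For every $x$,

$$
|\mathbb A^{-1}[x]|\le\mu_1^{-1}\mathbb B[x],\qquad \mathbb B[\mathbb Ax]\le\mu_2^2\,\mathbb B^{-1}[x].
$$

The last diagonal block of $\mathbb A^{-1}$ is $-\epsilon^{-2}\Sigma_\epsilon$. The first inequality therefore gives $\Sigma_\epsilon\le\mathsf P:=\epsilon^2\mathsf N/\mu_1$. The second, with $x=(u,0,0)$, gives $\epsilon^2\mathsf N[\mathsf Tu]\le\mu_2^2\mathsf A_U[u]$, and hence $\mathsf P\le K^2\mu_1\Sigma$. A nonzero $(u,0,0)$ with $\mathsf Tu=0$ is an eigenvector with eigenvalue one, so $\mu_1\le1$. This proves (i).

In (ii) the eigenvalues are $1$ and $\frac12(1\pm\sqrt{1+4s})$, where $s\in[1,\kappa]$ is an eigenvalue of $\mathsf P\Sigma_\epsilon^{-1}$; cf. [14]. ∎

The rank enters through the following consequence. Let $w\in\mathbb R^{\mathcal N}$ and $f=1_Ew$. The requirement that $\mathsf Nf$ vanish outside $E$ imposes at most $\operatorname{rank}_E\mathsf N$ linear conditions on $w$. When it holds, $\mathsf P[w]=\mathsf P[f]+\mathsf P[w-f]$, and therefore

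$$
\Sigma_\epsilon[1_Ew]\le K^2\,\Sigma[w].\tag{2.3}
$$

## 3. Lower bound for the multiplier block

We shall find a large space of functions whose energy grows when they are cut off by $1_E$. The first lemma controls the minimizer $v$ in (2.1). It is a discrete form of an estimate for metric graphs due to Solomyak [16].

**Lemma 3.1.** *Let $\Gamma'\subset\Gamma$ be a union of edges of total length $\ell>0$, with $m$ components that miss $\partial\Omega$. Let $\nu_x\ge0$ be weights on $\mathcal N\cap\Gamma'$ with sum at most $W>0$. There is a set $Z\subset\mathcal N$ with $\#Z\le m+2\epsilon^{-1}\sqrt{W\ell}$ such that*

$$
\sum_x\nu_xv_x^2\le\epsilon^2\mathsf A[v]\qquad\text{whenever }v|_Z=0.
$$

*Proof.* Choose a rooted spanning tree in each component of $\Gamma'$, with the root on $\partial\Omega$ if possible. Let $l_x$ be the length of the edge from $x$ to its parent, with $l_x=0$ at roots. Put $\nu_x=0$ on $\partial\Omega$ and give $x$ the mass $\nu_x/W+l_x/\ell$. The total mass is at most $2$. Set $\eta=\epsilon/\sqrt{W\ell}$.

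As long as some remaining subtree has mass at least $\eta$, take a minimal one, mark its top node, and delete the subtree. This marks at most $2/\eta$ nodes. Mark the roots as well, and let $Z$ consist of the marked nodes inside $\Omega$.

Each component $C$ of unmarked nodes has mass less than $\eta$, and $v$ vanishes at the parent of its top node. With $\hat y$ the parent of $y$, the Cauchy–Schwarz inequality along paths in $C$ gives

$$
\sum_{x\in C}\nu_xv_x^2\le(W\eta)(\ell\eta)\sum_{y\in C}\frac{(v_y-v_{\hat y})^2}{l_y}.
$$

Now sum over $C$. ∎

The second lemma uses that $\Omega$ is two-dimensional.

**Lemma 3.2.** *Let $0\le\nu_x\le D$ be weights on $E'\subset\mathcal N$ with sum $\gamma$. There is a constant $c_0\simeq1$ with the following property. If $k\ge1$ and $k+\operatorname{cap}_0(E')\le c_0\gamma$, then on some $k$-dimensional subspace of $U_h$,*

$$
\sum_{x\in E'}\nu_xw(x)^2\gtrsim\frac{\gamma}{k+\operatorname{cap}_0(E')}\,|w|^2_{1,\Omega}.
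$$

*Proof.* Let $\varphi\in U_h$ minimize $\mathcal E_\Omega$ subject to $\varphi=1$ on $E'$. Then $0\le\varphi\le1$ and $g:=\mathcal E_\Omega(\varphi)\simeq\operatorname{cap}_0(E')$. Put $k'=k+\lfloor2g\rfloor$.

Choose $\delta>0$ so that distinct nodes are more than $10\delta$ apart, and spread each $\nu_x$ uniformly over $\mathbb D(x,\delta)$. Theorem A.1 gives $k'$ annuli $\{a_i\le|z-z_i|<b_i\}$ of mass at least $c_*\gamma/k'$, with disjoint doubles. We choose $c_0$ so that this mass is at least $2D$.

Let $u_i$ be the function of $|z-z_i|$ that equals one on $[a_i,b_i]$ and falls linearly to zero at $2b_i$ and, if $a_i>0$, at $a_i/2$. The sets $\{u_i>0\}$ are disjoint. A ramp at radius $R$ meets $O((1+R/h)^2)$ edges and changes by $O(\min(1,h/R))$ along each. Hence $\mathcal E_\Omega(u_i)\lesssim1$.

Suppose that $\mathbb D(x,\delta)$ meets the $i$th annulus and $|x-z_i|>5\delta$. Then $\frac34a_i\le|x-z_i|\le\frac54b_i$, so $u_i(x)\ge\frac12$. At most one node has $|x-z_i|\le5\delta$, and its weight is at most $D$. Thus

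$$
\sum_x\nu_xu_i(x)^2\ge\frac{c_*\gamma}{8k'}.
$$

Let $w_i\in U_h$ have the nodal values $\min(u_i,\varphi)$. It agrees with $u_i$ on $E'$. Moreover $\mathcal E_\Omega(w_i)\le\mathcal E_\Omega(u_i)+g_i$, where $g_i$ is the part of $\mathcal E_\Omega(\varphi)$ from edges with an endpoint in $\{u_i>0\}$. An edge is counted for at most two indices, so $\sum_i g_i\le2g$. We can therefore keep $k$ indices with $g_i\le1$.

For $w=\sum\alpha_iw_i$ over these indices, disjointness of the nodal supports gives

$$
\mathcal E_\Omega(w)\le2\sum_i\alpha_i^2\mathcal E_\Omega(w_i)\lesssim|\alpha|^2,\qquad
\sum_x\nu_xw(x)^2\ge\frac{c_*\gamma}{8k'}|\alpha|^2.\qquad∎
$$

**Theorem 3.3.** *Let $\epsilon>0$, and let an admissible preconditioner have multiplier block $\mathsf N$ and condition number at most $K$. Let $\omega$ be a union of triangles, and let $\Gamma'\supset\mathcal N\cap\omega$, $\ell$ and $m$ be as in Lemma 3.1. Then for every $E\subset\mathcal N$,*

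$$
\frac{\operatorname{cap}(E;\omega)}{K^2}\lesssim
\operatorname{rank}_E\mathsf N+1+m+\operatorname{cap}_0(E\cap\omega)
+\frac{\sqrt{\ell\operatorname{cap}(E;\omega)}}{\epsilon}.
$$

*Proof.* Merge the boundary nodes into one node $o\notin E$, at which all vectors vanish. Eliminating a vertex from a graph Laplacian gives another graph Laplacian with nonnegative weights. Therefore

$$
\min_{\mathsf Tu=f}\mathcal E_\omega(u)=\sum_{\{x,y\}}c_{xy}(f_x-f_y)^2,\qquad c_{xy}\ge0,\tag{3.1}
$$

where $x,y$ range over $(\mathcal N\cap\omega)\cup\{o\}$. The form (3.1) is $\lesssim\Sigma[f]$. Testing with a nodal basis function shows that $\sum_yc_{xy}\le D$ for $x\ne o$.

For $x\in\mathcal N\cap\omega$, let $\nu_x$ be the sum of $c_{xy}$ over those $y$ for which exactly one of $x,y$ belongs to $E$. Then

$$
\gamma:=\sum_{x\in E\cap\omega}\nu_x\simeq\operatorname{cap}(E;\omega),\qquad\sum_x\nu_x\le2\gamma.
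$$

We may assume $\gamma>0$. Let $f$ be supported in $E$ and let $v$ be arbitrary. For $x\in E$ and $y\notin E$,

$$
f_x=\big((f-v)_x-(f-v)_y\big)+(v_x-v_y).
$$

Squaring and summing with the weights $c_{xy}$ gives

$$
\sum_x\nu_xf_x^2\lesssim\Sigma[f-v]+\sum_x\nu_xv_x^2.\tag{3.2}
$$

Take $Z$ from Lemma 3.1 with $W=2\gamma$, and put $k=\operatorname{rank}_E\mathsf N+\#Z+1$. It suffices to prove

$$
\gamma\lesssim K^2\big(k+\operatorname{cap}_0(E\cap\omega)\big).\tag{3.3}
$$

Since $K\ge1$, we may assume that Lemma 3.2 applies with $E'=E\cap\omega$.

For $w$ in the resulting subspace, let $f=1_E\mathsf Tw$ and let $v$ be the minimizer in (2.1). Both depend linearly on $w$. By the choice of $k$, there is $w\ne0$ such that $v|_Z=0$ and $\mathsf Nf$ vanishes outside $E$. Lemma 3.2, (3.2), Lemma 3.1 and (2.3) now give

$$
\frac{\gamma\,|w|^2_{1,\Omega}}{k+\operatorname{cap}_0(E\cap\omega)}
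\lesssim\sum_x\nu_xf_x^2
\lesssim\Sigma_\epsilon[f]
\le K^2\Sigma[\mathsf Tw]\le K^2|w|^2_{1,\Omega}.
$$

This proves (3.3). ∎

**Corollary 3.4.** *If in addition $\epsilon^2\ge K^4|\Gamma|$, then for all $E$ and $\omega$,*

$$
\operatorname{cap}(E;\omega)\lesssim K^2\big(\operatorname{rank}_E\mathsf N+1+\operatorname{cap}_0(E\cap\omega)\big).
$$

*Proof.* Take $\Gamma'=\Gamma$, so that $m=0$. After multiplication by $K^2$, the last term in Theorem 3.3 is at most $\operatorname{cap}(E;\omega)^{1/2}$. It is absorbed by Young's inequality. ∎

**Remark 3.1.** Some restriction on $\epsilon$ is necessary. On a fixed mesh, $\epsilon^{-2}\Sigma_\epsilon\to\mathsf A$ as $\epsilon\to0$, so the local block $\mathsf A$ eventually suffices. The boundary term is also necessary, since $E=\mathcal N$ gives rank zero and $\operatorname{cap}(E)=\operatorname{cap}_0(E)$.

**Example 3.1 (two neighboring vessels).** Theorem 3.3 is also effective for $\epsilon\ll1$. Let $\Gamma$ contain the long sides of a rectangle of fixed length and small width $d\ge h$, at a fixed distance from $\partial\Omega$. Suppose that no other part of $\Gamma$ enters the rectangle, and that $E$ contains the nodes of one side and none of the other.

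Let $\omega$ consist of the triangles that meet the interior of the middle half of the rectangle. Integration across the gap gives $\operatorname{cap}(E;\omega)\ge c/d$, while $\ell$, $m$ and $\operatorname{cap}_0(E\cap\omega)$ are bounded. Hence

$$
K^2\ge c\min\Big\{\frac1{d\,(1+\operatorname{rank}_E\mathsf N)},\ \frac\epsilon{\sqrt d}\Big\}.
$$

For fixed $K$ and $d\ll\min(\epsilon^2,1)$ the rank must be at least of order $1/d$, even if there is no cut edge.

## 4. A preconditioner attaining the bound

Let $F=\Gamma\cup\partial\Omega$, a connected set. Consider the closed squares of nested dyadic grids with sides $2^jh$, $j\ge0$. Among the squares $B$ that have side $h$ or satisfy $\operatorname{dist}(B,F)\ge\operatorname{diam}B$, keep the maximal ones. They tile the plane and form a Whitney decomposition [17, ch. VI] stopped at scale $h$.

By maximality,

$$
\operatorname{dist}(x,F)\le4\operatorname{diam}B\qquad(x\in B).\tag{4.1}
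$$

Consequently, the sides of touching squares differ by a factor of at most $4$. Squares that meet $F$ have side $h$. Since $F$ is connected, (4.1) also shows that $O(|F|/(2^jh))$ squares of side $2^jh$ lie in $\Omega$. Their total number is thus $O(|F|/h)$.

Attach an unknown $z_B$ to each square $B\subset\Omega$, and set $z_B=0$ for all other squares. For each mesh node $x$ choose a square $B(x)$ containing it. Write $B\sim B'$ if the two squares share a segment, and define

$$
\mathcal G(f,z)=\sum_{B\sim B'}(z_B-z_{B'})^2+\sum_{x\in\mathcal N}(f_x-z_{B(x)})^2.
$$

This is the energy of a graph with unit weights, and each unknown occurs in a bounded number of terms. Our multiplier block is a multiple of the matrix $\mathsf P_*$ given by

$$
\mathsf P_*[f]=\min_{v,z}\big(\mathcal G(f-v,z)+\epsilon^2\mathsf A[v]\big).\tag{4.2}
$$

Applying it takes one sparse positive definite solve with $O((|\Gamma|+|\partial\Omega|)/h)$ unknowns. In this section, functions in $U_h$ are extended by zero to the plane.

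**Lemma 4.1.**

(i) *For each $u\in U_h$ there is $z$ with $\mathcal G(\mathsf Tu,z)\lesssim|u|^2_{1,\Omega}$.*

(ii) *For each $(f,z)$ there is $u\in U_h$ with $\mathsf Tu=f$ and*

$$
|u|^2_{1,\Omega}+\sum_B\|u-z_B\|^2_{L^\infty(B)}\lesssim\mathcal G(f,z).
$$

*Proof.* (i) Let $u_B$ be the mean of $u$ over $B$, and take $z_B=u_B$ for $B\subset\Omega$. Up to scaling, the unions $B\cup B'$ with $B\sim B'$ have finitely many shapes. The Poincaré inequality thus gives $(u_B-u_{B'})^2\lesssim|u|^2_{1,B\cup B'}$.

On a square of side $h$, the squared oscillation of $u$ is bounded by a constant times its energy on the triangles meeting the square. This controls $(u(x)-u_{B(x)})^2$ for $x\in\mathcal N$. It also controls $u_B^2$ for squares meeting $\partial\Omega$, which are the only ones where $z_B$ can differ from $u_B$. All these regions have bounded overlap, and (i) follows.

(ii) Take a Whitney partition of unity $\{\psi_B\}$, with $\psi_B$ supported in the concentric square $\frac98B$ and $|\nabla\psi_B|\lesssim1/\operatorname{diam}B$. Put $w=\sum z_B\psi_B$. Let $e_B$ be the sum of the terms of $\mathcal G$ that involve a square within a sufficiently large, fixed number of steps from $B$. Then $\sum e_B\lesssim\mathcal G(f,z)$, and on $B$,

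$$
|w-z_B|^2+(\operatorname{diam}B)^2|\nabla w|^2\lesssim e_B.
$$

Since $O((\operatorname{diam}B/h)^2)$ mesh edges meet $B$, it follows that $\mathcal E_\Omega(w)\lesssim\sum e_B$.

Define $u$ by the nodal values $f$ on $\mathcal N$, zero on $\partial\Omega$, and $w$ elsewhere. At a node $x\in F$ we have $|u(x)-w(x)|^2\lesssim e_{B(x)}$, and each square contains a bounded number of such nodes. Hence $\mathcal E_\Omega(u)\lesssim\sum e_B$. Finally, on $B\cap\Omega$ the function $u$ is a convex combination of nodal values taken within distance $h$ of $B$. This gives $\|u-z_B\|^2_{L^\infty(B)}\lesssim e_B$. ∎

In the original mesh, the smallest set of edges separating $E$ from the other network nodes can be much larger than $\operatorname{cap}(E)$. The next lemma shows that this cannot happen in the coarsened graph.

**Lemma 4.2.** *For each $E\subset\mathcal N$ there is $z^*$ with entries in $\{0,1\}$ such that $\mathcal G(1_E,z^*)\lesssim\operatorname{cap}(E)$.*

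*Proof.* We first show that every $y$ satisfies

$$
\sum_By_B^2\lesssim\mathcal G(0,y).\tag{4.3}
$$

Take $u$ from Lemma 4.1(ii) for the pair $(0,y)$. It vanishes on $F$. By (4.1), for $B\subset\Omega$,

$$
y_B^2\lesssim\|u-y_B\|^2_{L^\infty(B)}+\int_B\frac{u^2}{\operatorname{dist}(x,F)^2}\,dx.
$$

Each component of $\Omega\setminus\Gamma$ is simply connected, because $F$ is connected. Summing over $B$ and applying Theorem A.2 on each component proves (4.3).

Now let $z$ minimize $\mathcal G(1_E,\cdot)$. Its entries lie in $[0,1]$, and $\mathcal G(1_E,z)\lesssim\operatorname{cap}(E)$ by Lemma 4.1(i). Let $z_B^*$ be a nearest integer to $z_B$, and put

$$
y_B=|z_B-z_B^*|=\min(z_B,1-z_B).
$$

The map $t\mapsto\min(t,1-t)$ is $1$-Lipschitz and vanishes at $0$ and $1$. Hence $\mathcal G(0,y)\le\mathcal G(1_E,z)$. By (4.3),

$$
\mathcal G(1_E,z^*)\lesssim\mathcal G(1_E,z)+\sum_By_B^2\lesssim\operatorname{cap}(E).\qquad∎
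$$

**Theorem 4.3.** *There is a constant $C\simeq1$ such that, for every $\epsilon>0$, the preconditioner $\operatorname{diag}(\mathsf A_U^{-1},\mathsf A^{-1},\mathsf N_*)$ with $\mathsf N_*=C\epsilon^{-2}\mathsf P_*$ has condition number $\lesssim1$, and*

$$
\operatorname{rank}_E\mathsf N_*\lesssim\operatorname{cap}(E)\qquad\text{for all }E\subset\mathcal N.
$$

*Proof.* Lemma 4.1 gives $\min_z\mathcal G(f,z)\simeq\Sigma[f]$. Comparing (4.2) with (2.1), we obtain $\mathsf P_*\simeq\Sigma_\epsilon$. Lemma 2.1(ii) bounds the condition number.

Fix $E$ and take $z^*$ from Lemma 4.2. Put into one group the variables $f_x,v_x$ with $x\in E$ and the variables $z_B$ with $z_B^*=1$. The other variables form a second group.

The expression in (4.2) is a sum of squares of linear forms. Let $k$ be the number of forms that involve both groups. At most $\mathcal G(1_E,z^*)$ of them come from $\mathcal G$. The rest correspond to cut edges, each of which contributes one to $\mathcal E_\Omega(\chi)$ whenever $\mathsf T\chi=1_E$. Thus $k\lesssim\operatorname{cap}(E)$.

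Delete these $k$ squares and minimize over $(v,z)$. The result is a matrix $\mathsf P_0\le\mathsf P_*$ with $\operatorname{rank}_E\mathsf P_0=0$. Choose a minimizer depending linearly on $f$. The deleted forms vanish at this minimizer for all $f$ in a subspace of codimension at most $k$. On that subspace $\mathsf P_*[f]=\mathsf P_0[f]$. The positive semidefinite matrix $\mathsf P_*-\mathsf P_0$ therefore has rank at most $k$. ∎

To combine the two bounds, let $r_K(E)$ be the least $r$ such that, for every $\epsilon>0$, some admissible preconditioner has condition number at most $K$ and $\operatorname{rank}_E\mathsf N\le r$. Corollary 3.4 and Theorem 4.3 give the following.

**Corollary 4.4.** *There are $c,C,K_0>0$, depending only on the mesh regularity, such that for every network as in §2, every $E\subset\mathcal N$ and every $K\ge K_0$,*

$$
cK^{-2}\operatorname{cap}(E)-\operatorname{cap}_0(E)-1\le r_K(E)\le C\operatorname{cap}(E).
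$$

## 5. Hierarchical formats

A *cluster tree* is obtained by splitting $\mathcal N$ recursively into two parts until only single nodes remain. The parts need not be connected or of equal size. The *hierarchical rank* of $\mathsf N$ on the tree is the maximum of $\operatorname{rank}_E\mathsf N$ over its clusters $E$. This is the rank parameter of the hierarchically semiseparable format.

Call $E$ *balanced* for a set $Y$ if it contains between one third and two thirds of $Y$. If $\#Y\ge2$, every cluster tree has a balanced cluster. To find it, descend into the child with the larger share of $Y$ until the share is at most two thirds.

### 5.1. General networks

Let $x_0\in\mathcal N$ and $a\ge2h$ satisfy $\mathbb D(x_0,2a)\subset\Omega$. Let $\omega$ be the union of the triangles meeting $\mathbb D(x_0,a)$. A radial cutoff shows that $\operatorname{cap}_0(\mathcal N\cap\omega)\lesssim1$. For $d\ge h$, we call the network *$d$-dense* if every point of $\mathbb D(x_0,a)$ is within distance $d$ of $\mathcal N$.

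**Lemma 5.1.** *Every cluster tree has a cluster $E$ with $1+\operatorname{cap}(E;\omega)\gtrsim\log(a/h)$. If the network is $d$-dense, it also has one with $1+\operatorname{cap}(E;\omega)\gtrsim a/d$.*

*Proof.* We may assume that $a/h$, respectively $a/d$, is large. Once $E$ is chosen, let $\chi\in U_h$ satisfy $\mathsf T\chi=1_E$. Two facts will be used. A cut edge in $\omega$ costs energy $\gtrsim1$. If $\chi$ oscillates by at least $\frac13$ on a circle of radius $t$, then the integral of $|\nabla\chi|^2$ over that circle is $\gtrsim1/t$.

Put $J=\log(a/h)$. Follow a simple path in $\Gamma$ from $x_0$ until just before it leaves $\mathbb D(x_0,a/2)$. On it choose a set $Y$ of $\simeq a/h$ nodes whose distances from $x_0$ differ pairwise by at least $h$. Let $E$ be a cluster balanced for $Y$. If at least $J$ cut edges meet $\mathbb D(x_0,a)$, we are done. Otherwise the path has two subpaths of diameter at least $a'\simeq a/J$, with $\chi=1$ on one and $\chi=0$ on the other.

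Choose $\lambda\in(\frac13,\frac23)$ different from all nodal values of $\chi$. The components of $\{\chi=\lambda\}$ in $\mathbb D(x_0,a)$ are closed polygons and crosscuts. Between the two subpaths, the path crosses this level set an odd number of times. It therefore crosses some component $\sigma$ an odd number of times, and $\sigma$ separates the subpaths.

Let $x$ be a point where the path crosses $\sigma$. Both subpaths have points outside the closed disc of radius $a'/3$ about $x$, so $\sigma$ cannot be contained in that disc. Hence every circle about $x$ of radius $t<a'/3$ meets $\sigma$. It also meets $\Gamma$, which joins $x$ to $\partial\Omega$. Except for a set of radii of measure at most $Jh$, it meets no cut edge, and so contains a point where $\chi\in\{0,1\}$. Thus

$$
|\chi|^2_{1,\omega}\gtrsim\int_{Jh}^{a'/3}\frac{dt}t\gtrsim J.
$$

For the second claim, take a $k\times k$ lattice of spacing $4d$ in $\mathbb D(x_0,a/2)$, with $k\simeq a/d$. Form $Y$ by choosing a node of $\mathcal N$ within distance $d$ of each lattice point. Let $E$ be a cluster balanced for $Y$. By the edge-isoperimetric inequality for the square grid [5], there are $\gtrsim k$ neighboring pairs with $x\in E$ and $y\notin E$. Each has $|x-y|\le6d$.

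For each pair the energy in $\mathbb D(x,13d)$ is $\gtrsim1$. This is clear if a cut edge meets $\mathbb D(x,12d)$. If none does, follow $\Gamma$ from $x$ and from $y$ toward $\partial\Omega$. These paths show that $\chi$ takes both values $0$ and $1$ on every circle about $x$ with radius between $6d$ and $12d$. The discs have bounded overlap, which proves the claim. ∎

**Theorem 5.2.** *Let an admissible preconditioner have condition number at most $K$, with $\epsilon^2\ge K^4|\Gamma|$. Let $r$ be the hierarchical rank of its multiplier block on any cluster tree.*

(i) *We have $K^2(r+1)\gtrsim\log(a/h)$. If the network is $d$-dense, then also $K^2(r+1)\gtrsim a/d$.*

(ii) *If $\operatorname{cap}(\mathcal N)\le\beta\log(a/h)$, then the hierarchical rank of $\mathsf N_*$ on the same tree is $\lesssim(1+\beta)K^4(r+1)$.*

*Proof.* Part (i) follows from Lemma 5.1 and Corollary 3.4. For (ii), note that $\operatorname{cap}_0(E)\le\operatorname{cap}(\mathcal N)$. Theorem 4.3 and Corollary 3.4 give, for every cluster,

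$$
\operatorname{rank}_E\mathsf N_*\lesssim K^2\big(r+1+\beta\log(a/h)\big).
$$

Now apply (i). ∎

The number $\beta$ measures only how the network approaches $\partial\Omega$. It is bounded if the network stays a fixed distance from the boundary apart from finitely many fixed transversal inlets.

For comparison, suppose that $\Gamma$ is a tree. Build clusters by adjoining to each node the subtrees of its children, one at a time. All cut edges of such a cluster share a node, so the $W$-cap block $\mathsf A$ has hierarchical rank at most one. The growth in (i) is thus caused by keeping the Poisson solver.

### 5.2. The straight interface

Let $\Omega$ be the unit square and $\Gamma$ its horizontal midline, with equally spaced nodes $\mathcal N=\{1,\dots,n\}$. In this case we can determine the dependence on all parameters.

Put $\Lambda=\operatorname{tridiag}(-1,2,-1)^{1/2}$. Then $\mathsf A\simeq n\Lambda^2$, and the discrete trace theorem [12, Lemma 3.5] gives $\Sigma\simeq\Lambda$. If $\epsilon^2n\ge1$, it follows that

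$$
\Sigma_\epsilon\simeq\min(\Lambda,b\Lambda^2),\qquad b=\min(n,\lfloor\epsilon^2n\rfloor),\tag{5.1}
$$

where the minimum is taken on eigenvalues. Extend $f$ by zero to $\mathbb Z$ and put

$$
\|f\|_b^2=\sum_{0<t-s\le b}\frac{(f_t-f_s)^2}{(t-s)^2}.
$$

Let $f_I$ denote the mean of $f$ over a dyadic interval $I\subset\mathbb Z$. Let $R_j(f)$ be the sum of $(f_I-f_{I'})^2$ over adjacent dyadic intervals of length $2^j$. We include a proof of the following standard type of norm equivalence.

**Lemma 5.3.** *For $1\le b\le n$ and $J=\lfloor\log_2b\rfloor$,*

$$
\min(\Lambda,b\Lambda^2)[f]\simeq\|f\|_b^2\simeq\sum_{j=0}^JR_j(f).
$$

*Proof.* Let $\tilde f$ be the odd extension of $f$ with period $2(n+1)$. Define $\|\tilde f\|_b$ as above, with $s$ running over one period. For $0\le\xi\le\pi$,

$$
\sum_{k=1}^bk^{-2}\sin^2(k\xi/2)\simeq\min(\xi,b\xi^2).
$$

Expansion in sines thus gives $\|\tilde f\|_b^2\simeq\min(\Lambda,b\Lambda^2)[f]$. The same formula shows that doubling $b$ changes either norm by a bounded factor.

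Each difference of $\tilde f$ involves at most two copies of $f$, so $\|\tilde f\|_b^2\le4\|f\|_b^2$. Conversely,

$$
\|f\|_b^2\le\|\tilde f\|_b^2+2\sum_{s=1}^b\frac{f_s^2+f_{n+1-s}^2}{s}.
$$

By oddness, $f_s^2/s\le\frac12s^{-2}\sum_{0<|t|\le s}(\tilde f_s-\tilde f_t)^2$, and similarly at the other end. The last sum in the display is therefore $\lesssim\|\tilde f\|_{2b}^2$. This proves the first equivalence.

Jensen's inequality gives $R_j(f)\le4^{-j}\sum_{0<t-s<2^{j+1}}(f_t-f_s)^2$, whence $\sum_jR_j(f)\lesssim\|f\|^2_{2b}$. For the converse, the Haar expansion bounds the squared $\ell^2$ distance from $f$ to its averages of level $j$ by $\sum_{i<j}2^iR_i(f)$. Hence, for $k\le2^j$,

$$
\sum_s(f_{s+k}-f_s)^2\lesssim\sum_{i\le j}2^iR_i(f).
$$

Multiply by $k^{-2}$ and sum over $2^{j-1}<k\le2^j$ and $0\le j\le J$. ∎

**Theorem 5.4.** *For the straight interface, let $\epsilon>0$ and $r\ge4$. Among admissible preconditioners whose multiplier block has hierarchical rank at most $r$ on some cluster tree, the infimum of the condition number is*

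$$
\simeq\ 1+\frac1r\log\Big(1+\frac{\min(\epsilon^2,1)}h\Big).
$$

*Proof.* If $\epsilon^2n<1$, then $\Sigma_\epsilon\simeq\epsilon^2\mathsf A$, and a multiple of $\mathsf A$ suffices. We may therefore assume (5.1).

*Upper bound.* Let $J=\lfloor\log_2b\rfloor$ and $q=\max(1,\lceil2J/(r-3)\rceil)$. Let $\mathcal J$ consist of the nonnegative numbers among $J,J-q,J-2q,\dots$. With $\hat I$ the dyadic parent of $I$, set

$$
\mathsf P[f]=\sum_{\#I<2^J}(f_I-f_{\hat I})^2+\sum_{j\in\mathcal J}R_j(f).
$$

Clearly $\mathsf P[f]\lesssim\sum_{j\le J}R_j(f)$.

For adjacent $I,I'$, telescope $f_I-f_{I'}$ through their ancestors, stopping when these coincide or reach a level in $\mathcal J$. This uses at most $2q$ of the differences in $\mathsf P$. Each difference is used for at most $2q$ pairs. Indeed, there are at most $q$ choices for the level of the pair, and its junction must be an endpoint of the ancestor in question. Thus $\sum_{j\le J}R_j(f)\lesssim q^2\mathsf P[f]$. Lemmas 5.3 and 2.1(ii) give a condition number $\lesssim q$.

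Use the dyadic cluster tree and fix a dyadic interval $I$. Terms of $\mathsf P$ built from intervals at least as long as $I$ depend on $f|_I$ only through $f_I$. Together they contribute rank at most one. The other terms coupling $I$ to its complement sit at its two endpoints, at levels in $\mathcal J$. The rank is therefore at most $3+2J/q\le r$.

*Lower bound.* Now let $J=\lfloor\log_2(b/4)\rfloor$ and $q=J/(r+1)$. We may assume $q\ge32$. Let $I_J$ consist of $2^J$ consecutive nodes in the middle of $\Gamma$. Choose a cluster $E$ containing a fraction $\theta\in[\frac13,\frac23]$ of them.

There are nested intervals $I_J\supset\dots\supset I_0$ with

$$
\#I_j=2^j,\qquad\#(E\cap I_j)=\lfloor\theta2^j\rfloor.
$$

To find $I_{j-1}$, slide a window from the left half of $I_j$ to the right half. Its count changes by at most one in each step, so it takes the required value.

Shift the indices so that $I_0=\{0\}$. For $4\le j\le J$, the set $A_j=\{s:2^{j-4}\le|s|<2^j\}$ contains at least $2^j/5$ nodes of $E$ and at least $2^j/5$ nodes outside $E$. Keeping only pairs within these sets, we get for every $w$

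$$
\|1_Ew\|_b^2\gtrsim\sum_{\substack{4\le j\le J\\ 4\mid j}}\ \min_{s\in A_j}w_s^2.\tag{5.2}
$$

For $0\le i\le r$, let $\tau_i$ be the symmetric tent of height one on $[iq,(i+1)q]$. Put $w^i_s=\tau_i(\log_2|s|)$ and $w_0^i=0$. These vectors have disjoint supports inside the network. Since $|\tau_i'|\le2/q$,

$$
\|w^i\|_n^2\lesssim\frac1{q^2}\sum_{s\in\operatorname{supp}w^i}\ \sum_{t\ne s}\frac{\log^2\big(|s|/\max(1,|t|)\big)}{(s-t)^2}
\lesssim\frac1{q^2}\sum_{s\in\operatorname{supp}w^i}\frac1{|s|}\lesssim\frac1q.
$$

For $w=\sum\alpha_iw^i$, Lemma 5.3 with $b=n$ therefore gives $\Sigma[w]\lesssim|\alpha|^2/q$. Each $w^i$ is at least $\frac12$ on $\gtrsim q$ of the sets in (5.2), so $\Sigma_\epsilon[1_Ew]\gtrsim q|\alpha|^2$. There are $r+1$ coefficients, so (2.3) holds for some $\alpha\ne0$. It follows that $K\gtrsim q$. ∎

For fixed $r$, the upper bound is of the squared logarithmic type known for hierarchical bases on an interface [15]. The square disappears in the passage to the saddle point system. Theorem 5.4 shows that no choice of clusters or matrix entries improves this order.

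**Remark 5.1.** The factor $K^{-2}$ in Corollary 4.4 cannot be improved in general. On the straight interface let $E$ be the even nodes. Then $\operatorname{cap}(E)\simeq n$ and $\operatorname{cap}_0(E)\lesssim\log n$. For $\epsilon\ge1$, let $\mathsf P$ agree with $\Lambda$ on its lowest $r$ eigenvectors and with $2\mathsf I$ on the others. Then $\operatorname{rank}_E\mathsf P\le r$, and Lemma 2.1(ii) gives $K^2\lesssim n/(r+1)$. Thus the estimate of Corollary 3.4, from which that factor comes, is attained for $\log n\le r<n$. This sharpness statement concerns $\epsilon\ge1$, a range that contains the one in Corollary 3.4. It does not determine $r_K(E)$, which also involves small $\epsilon$.

## 6. Conclusions

If the ordinary Poisson solver is kept and robustness is required for all $\epsilon>0$, the off-diagonal ranks of the multiplier block are determined by capacities, up to a factor depending on the condition number and an additive boundary term. One sparse auxiliary problem attains these ranks for all sets at once, on every network considered here. For dense vascular trees this separates the $Q$-cap approach from the $W$-cap approach by a factor at least of order $1/d$ in hierarchical rank.

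The bounds concern ranks and condition numbers, not operation counts. A multilevel method can apply a matrix of large hierarchical rank in linear time. For general networks and a prescribed small $\epsilon$, Theorems 3.3 and 4.3 both hold but need not match. We have closed this gap only for the hierarchical rank of the straight interface.

## Appendix A. Two results from analysis

**Theorem A.1** (Grigor'yan, Netrusov and Yau [9, Theorem 1.1], planar case). *There is an absolute constant $c_*>0$ with the following property. For every finite nonatomic Borel measure $\nu$ on $\mathbb R^2$ and every $k\ge1$, there are $k$ annuli $\{a_i\le|z-z_i|<b_i\}$, $0\le a_i<b_i<\infty$, each of measure at least $c_*\nu(\mathbb R^2)/k$, whose doubles $\{a_i/2\le|z-z_i|<2b_i\}$ are pairwise disjoint.*

**Theorem A.2** (Ancona [1]). *If $O\subsetneq\mathbb R^2$ is a simply connected domain and $u\in H_0^1(O)$, then*

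$$
\int_O\frac{u^2}{\operatorname{dist}(x,\partial O)^2}\,dx\le16\int_O|\nabla u|^2\,dx.
$$
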